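# Point-based value iteration: Horizon-free convergence for rational POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether point-based value iteration (PBVI) can be accurate for all planning horizons at once, using a single finite belief set. Error is measured relative to the range of the values. For every finite POMDP with rational transition and observation probabilities, we find an integer $q$ with the following property. On nested regular grids whose resolutions are multiples of $q$ and tend to infinity, the error tends to zero uniformly in the horizon and the discount factor, including discount 1. No mixing or observability assumption is needed, so PBVI approximates the long-run average value of every such POMDP. The result gives no rate. We also characterize the sequences of belief sets that work for all rational models and all initializations, and show that reachable beliefs and convex interpolation can both fail.

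## 1 Introduction

PBVI was proposed as a remedy for the *curse of history*, the growth of planning effort with the horizon [Pineau *et al.*, 2003]. It keeps one $\alpha$-vector for each point of a finite belief set $B$, so late backups cost no more than early ones. Its guarantee, however, still depends on the horizon. With rewards in $[0,1]$ the error is at most $\epsilon_B/(1-\gamma)^2$, where $\epsilon_B$ is the covering radius of $B$. Values never exceed $1/(1-\gamma)$, so this bound says nothing until $\epsilon_B<1-\gamma$.

We ask whether $B$ really has to grow with the horizon. Fix a POMDP and a tolerance, say one percent of the range of the values. Is there one belief set on which PBVI meets this tolerance for *every* horizon and *every* discount factor? If so, which sets will do?

There are two reasons for doubt. First, each backup can lose a fixed fraction of the range, and the number of backups is unbounded. Second, a uniform guarantee would cover the long-run average value, which no algorithm can approximate to a prescribed accuracy [Madani *et al.*, 2003]. The convergence results we know for average-reward discretizations all restrict the model.

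Our main result is that the answer is yes for every finite POMDP with rational probabilities. The backup needs no modification, and the belief set can be an ordinary regular grid. It suffices to start from a resolution $q$, which depends only on the probabilities, and to double it enough times (Theorem 1). The proof perturbs a near-optimal controller until its steady-state beliefs lie *exactly* on the grid. Pruning then loses nothing against that controller's steady state, however long it lasts.

Four further results mark the limits of this theorem.

- When arbitrary initial vectors are allowed, a sequence of belief sets works for all rational POMDPs on a state space if and only if it eventually contains each rational belief (Theorem 2).
- In one three-state POMDP, no finite set of reachable or uniformly sampled beliefs works, even from the zero initialization (Theorem 3).
- For some rational POMDPs, convex interpolation of values fails on every finite grid (Theorem 4). Keeping gradients therefore gives a qualitative advantage.
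- With tied vectors allowed to be averaged, the number of points needed has no computable bound (Theorem 5).

## 2 An overview of point-based planning

A POMDP has finite sets of states $S$, actions $A$ and observations $O$. Its parameters are transition probabilities $T(s,a,s')$, observation probabilities $\Omega(o,s',a)$ and rewards $R(s,a)\in[0,1]$. We call it *rational* if $T$ and $\Omega$ are rational; the rewards may be real. The discount factor $\gamma\in(0,1]$ is not part of the model and will vary.

Beliefs are row vectors in the simplex $\Delta$. Write $M_{a,o}(s,s')=T(s,a,s')\Omega(o,s',a)$ and $R_a(s)=R(s,a)$. For a nonnegative row vector $x$, let $|x|$ be the sum of its entries. A finite set $V$ of $\alpha$-vectors defines the function $V(x)=\max_{\alpha\in V}x\cdot\alpha$. The exact backup $HV$ consists of all vectors $R_a+\gamma\sum_oM_{a,o}\alpha_o$ with $\alpha_o\in V$, so that

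$$HV(x)=\max_{a\in A}\Big[x\cdot R_a+\gamma\sum_{o\in O}V(xM_{a,o})\Big].\qquad(1)$$

The optimal $n$-step value is $V_n^*=H^n\{0\}$. For $\gamma<1$ its limit is $V^*$.

A *run* of PBVI on a finite set $B\subset\Delta$ is a sequence $V_0,V_1,\dots$ in which $V_{n+1}$ holds, for each $b\in B$, one vector of $HV_n$ that is maximal at $b$. Ties may be broken in any way, including by a convex combination of the tied vectors. Thus $V_{n+1}\le HV_n$, with equality on $B$. A run need not converge.

Adding a constant to all initial entries only shifts a run, so we take these entries in some interval $[0,K]$. The entries of $V_n$ then lie in $[0,D_n]$, where

$$L_n=\sum_{t<n}\gamma^t,\qquad D_n=L_n+\gamma^nK.$$

Define the *horizon-free error* of $B$ as

$$E(B)=\sup\ \max_{b\in\Delta}\frac{V_n^*(b)-V_n(b)}{D_n},\qquad(2)$$

where the supremum is over all $\gamma\in(0,1]$, $n\ge1$, $K\ge0$ and all runs on $B$. It lies between 0 and 1. Since $V_n\le V_n^*+\gamma^nK$, it controls the two usual measures of error:

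$$\begin{aligned}
\|V_n-V_n^*\|_\infty&\le E(B)\,L_n&&\text{if }V_0=\{0\},\\
\limsup_{n\to\infty}\|V_n-V^*\|_\infty&\le E(B)/(1-\gamma)&&\text{if }\gamma<1,\text{ for any }V_0.
\end{aligned}\qquad(3)$$

A *controller* has a finite set of nodes $I$, an action $a_i$ for each node, and probabilities $\pi(j\mid i,o)$ of moving from node $i$ to node $j$ after observing $o$. It induces a Markov chain on $I\times S$. Its *gain* is its expected long-run average reward. Our positive result uses the following known theorem.

**Fact 1** [Rosenberg *et al.*, 2002; Venel and Ziliotto, 2016; Chatterjee *et al.*, 2022] *For every finite POMDP and belief $b$, the limit $v(b)=\lim_nV_n^*(b)/n$ exists at $\gamma=1$. For every $\delta>0$, some deterministic controller started from $b$ has gain at least $v(b)-\delta$.*

## 3 Horizon-free convergence

The *regular grid* $G_m$ consists of the beliefs whose entries are multiples of $1/m$. Its covering radius, defined for any $B$ by $\epsilon_B=\max_{b'\in\Delta}\min_{b\in B}\|b-b'\|_1$, is at most $|S|/m$.

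We split a good policy into an opening of bounded length and a steady state. A small covering radius handles the opening. The steady state needs exact membership in $B$, and most of the work goes into arranging this.

### 3.1 Cycles of beliefs

The first lemma is the pruning estimate of Pineau *et al.* [2003], applied for $t$ steps.

**Lemma 1** *In any run on $B$, and for $t\le n$, we have $V_n\ge H^tV_{n-t}-t\epsilon_BD_n$ on $\Delta$.*

**Proof:** Let $\alpha'\in HV_{n-1}$ be maximal at $b'$. Let $b\in B$ be nearest to $b'$, and let $\alpha$ be the vector kept for $b$. Then

$$b'\cdot(\alpha'-\alpha)\le(b'-b)\cdot(\alpha'-\alpha)\le\epsilon_BD_n.$$

This is the case $t=1$. The general case follows because $H$ is monotone, multiplies additive constants by $\gamma$, and $\gamma^jD_{n-j}\le D_n$. ∎

An *ensemble* is a finite family $X=(x_i)$ of nonnegative row vectors with total mass 1. It represents the joint law of the hidden state and a label $i$ known to the agent. A belief is an ensemble with one label. Put $V(X)=\sum_iV(x_i)$ and $\|X-Y\|=\sum_i\|x_i-y_i\|_1$, treating absent labels as zero vectors. We say that $X$ is *on* a set of beliefs if each nonzero $x_i/|x_i|$ belongs to that set.

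A *step* $X\to Y$ chooses actions $a_i$ and routing probabilities $\pi(j\mid i,o)$. Its result and its reward are

$$y_j=\sum_{i,o}\pi(j\mid i,o)\,x_iM_{a_i,o},\qquad \rho=\sum_ix_i\cdot R_{a_i}.$$

Applying the same choices to two ensembles does not increase their distance.

A *cycle* of length $p$ is a sequence of steps $X^0\to X^1\to\dots\to X^p=X^0$. Its gain is the mean of its $p$ rewards. It is *$\delta$-accessible* from $b$ if finitely many steps lead from $b$ to within distance $\delta$ of one of its ensembles.

We will twice use summation by parts in this form: $\sum_{t<n}\gamma^tr_t$ is a convex combination of the partial sums $\sum_{t<N}r_t$, for $1\le N\le n$.

**Lemma 2** *A step $X\to Y$ with reward $\rho$ satisfies $HV(X)\ge\rho+\gamma V(Y)$ for every $V$. If a cycle on $B$ has length $p$ and gain $g$, then every run on $B$ satisfies $V_n(X^0)\ge gL_n-p$.*

**Proof:** The function $V$ is positively homogeneous and subadditive. Hence $V(Y)\le\sum_{i,o}V(x_iM_{a_i,o})$, and Eqn 1 gives the first claim.

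For the second, read the cycle periodically and let $\rho_t$ be its rewards. Since $X^t$ is on $B$,

$$V_{n-t}(X^t)=HV_{n-t-1}(X^t)\ge\rho_t+\gamma V_{n-t-1}(X^{t+1}).$$

As $V_0\ge0$, we get $V_n(X^0)\ge\sum_{t<n}\gamma^t\rho_t$. Every partial sum of $\rho_t-g$ is at least $-p$, so summation by parts finishes the proof. ∎

### 3.2 Moving a cycle onto the grid

Fix a rational POMDP. The steady state of a controller gives a cycle, but the denominators of its beliefs can grow with the controller. Simply rounding those beliefs would destroy the cycle. We first extract from each controller a diagram of bounded size, which will determine $q$.

Call a controller *clocked* if any two pairs $(i,s)$ and $(i,s')$ in the same recurrent class lie in the same cyclic subclass. Any controller can be clocked without changing its behavior. Add to its nodes a counter modulo a common multiple $p_0$ of the periods of its recurrent classes. Each new recurrent class has period exactly $p_0$, and the counter identifies its cyclic subclasses.

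A *move* is a triple $(i,o,j)$. A recurrent class *uses* the moves that have positive probability from one of its pairs. A *block* is the collection of all recurrent classes that use a given set of moves. The classes $\mathcal C_1,\dots,\mathcal C_r$ of a block visit the same nodes and are disjoint, so $r\le|S|$. The *type* of a node of the block is

$$F(i)=(F_1(i),\dots,F_r(i)),\qquad F_c(i)=\{s:(i,s)\in\mathcal C_c\}.$$

The block's *diagram* has the types as vertices, with an edge $F(i)\xrightarrow{a_i,o}F(j)$ for each used move. It is strongly connected. Because each class is closed and uses every move of the block, the diagram has two further properties.

- **(D1)** Let $F\xrightarrow{a,o}F'$ be an edge. For each $c$, some $s\in F_c$ has $M_{a,o}(s,\cdot)\ne0$. Whenever $s\in F_c$ and $M_{a,o}(s,s')>0$, we have $s'\in F'_c$.
- **(D2)** Suppose $a$ occurs on an edge leaving $F$, and $M_{a,o}(s,\cdot)\ne0$ for some $s\in\bigcup_cF_c$. Then some edge leaving $F$ is labelled $(a,o)$.

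The *uniform walk* on the diagram picks uniformly one of the actions leaving the current type, executes it, and receives an observation. It then follows a uniformly chosen edge with the resulting label. For each $c$, this is a Markov chain on $\{(F,s):s\in F_c\}$. The chain is irreducible, since every transition of $\mathcal C_c$ projects to one of its transitions. Let $e_{F,c}$ be its stationary law of the state, conditioned on the type being $F$. This is a rational belief determined by the diagram, $T$ and $\Omega$.

Only finitely many diagrams exist for given $S$, $A$ and $O$. **Let $q$ be a common denominator of the entries of all their beliefs $e_{F,c}$.** It does not depend on the rewards. Fix integers $m_k\to\infty$ with $q\mid m_1\mid m_2\mid\cdots$, and put $G=\bigcup_kG_{m_k}$.

**Lemma 3** *Consider a block of a clocked deterministic controller, whose classes have gains $g_1,\dots,g_r$. Let $i_*$ be one of its nodes, and let the belief $x$ put mass $\lambda_c$ on $F_c(i_*)$, where $\sum_c\lambda_c=1$. For every $\delta>0$, some cycle on $G$ is $3\delta$-accessible from $x$ and has gain at least $\sum_c\lambda_cg_c-3\delta$.*

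**Proof:** Restrict $I$ to the nodes of the block. Call a move $(i,o,j)$ *legal* if $F(i)\xrightarrow{a_i,o}F(j)$ is an edge. Call $o$ *live* at $i$ if some move $(i,o,j)$ is legal. By (D2), other observations cannot occur from $\bigcup_cF_c(i)$, and we ignore them. By (D1), the controller's own move after a live observation is legal.

*Step 1: give every legal move positive probability.* With a small rational probability $\theta>0$, replace the controller's move by a uniformly chosen legal move for the same $i$ and $o$. Each $\mathcal C_c$ stays closed, by (D1), and stays irreducible. Its stationary law $\mu_c$ is rational and continuous in $\theta$. Choose $\theta$ so that each gain changes by at most $\delta$.

Let $p$ be the period of the diagram. The types then fall into $p$ *phases*, with each edge leading from one phase to the next. We claim that these phases are now the cyclic subclasses of every $\mathcal C_c$.

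Two pairs at the same node share a subclass: they had paths of equal length to a common pair before the perturbation, and they still do. If $j$ and $j'$ have the same type, any transition $(i,s)\to(j,s')$ is accompanied by a transition $(i,s)\to(j',s')$. So the subclass depends only on the type. It advances by one along each edge, so the period of $\mathcal C_c$ divides $p$. Conversely, closed paths in $\mathcal C_c$ project to closed paths in the diagram, so $p$ divides that period. This proves the claim.

Choose $k_0$ and a probability vector $w$ with entries in $(q/m_{k_0})\mathbb Z$ such that $\|w-\lambda\|_1\le\delta$. Define

$$y_i=\sum_cw_c\,\mu_c(i,\cdot).$$

These vectors are rational and nonzero, and the ensemble $Y=(y_i)$ is stationary. Each phase has mass $1/p$, since a step sends all of its mass to the next phase. The restrictions of $Y$ to the phases, multiplied by $p$, therefore form a cycle. We call it *the cycle of $Y$*, and use the same term for the stationary ensembles constructed below.

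Its gain is $\sum_iy_i\cdot R_{a_i}\ge\sum_c\lambda_cg_c-2\delta$. It is $2\delta$-accessible from $x$: start at node $i_*$ and apply the convergence theorem for periodic chains in each class.

*Step 2: find subspaces rich in grid points.* Associate with a legal path $i_0,o_1,i_1,\dots,o_\ell,i_\ell$ the *path vector*

$$y_{i_0}M_{a_{i_0},o_1}\cdots M_{a_{i_{\ell-1}},o_\ell}.$$

Let $W_F^\ell$ be the span of the path vectors of length $\ell$ that end in type $F$. Stationarity of $Y$ gives $W_F^\ell\subseteq W_F^{\ell+1}$. Fix $\ell\ge1$ for which equality holds for every $F$, and write $W_F=W_F^\ell$.

This subspace is rational, and its vectors are supported on $\bigcup_cF_c$. The last node of a path can be replaced by any node of the same type. So the path vectors of length $\ell$ ending at a single node $j$ already span $W_{F(j)}$. Considering paths of length $\ell+1$ then gives

$$W_{F'}=\sum_{F\xrightarrow{a,o}F'}W_FM_{a,o}.\qquad(4)$$

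Now start the uniform walk from $Y$, remembering only types. By Eqn 4, the law of the state at the $N$th visit to $F$ is a convergent sum of vectors in $W_F$, so it belongs to $W_F$. Its part on $F_c$ has mass $w_c$. The states at successive visits form an irreducible chain on $F_c$ with stationary law $e_{F,c}$. Averaging over $N$ and taking the limit shows that

$$\bar e_F:=\sum_cw_c\,e_{F,c}\in W_F.$$

By the choice of $q$ and $w$, this belief lies in $G_{m_{k_0}}$.

The vectors of $W_F$ whose entries sum to zero have a basis of integer vectors. Add to $\bar e_F$ their combinations with coefficients in $\frac1{m_k}\mathbb Z$, for all $k\ge k_0$. The resulting points are dense in $\{y\in W_F:\sum_sy(s)=1\}$, and the nonnegative ones belong to $G$.

*Step 3: make the node beliefs span these subspaces.* Extend each node by a record $z\in Z=(I\times O)^\ell$. On a move $(i,o,j)$, with probability $1-\tau$, append $(i,o)$ to the record and drop its oldest entry. Otherwise replace the record by a uniform element of $Z$. Records affect neither actions nor the original nodes. An extended node inherits its type, and hence its legal moves.

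Start from $Y$ with arbitrary records and take $\ell$ steps. The resulting ensemble $\hat Y=(\hat y_{j,z})$ does not depend on the initial records. Since $Y$ is stationary, so is $\hat Y$. Its cycle has the same gain as that of $Y$, and is also $2\delta$-accessible from $x$.

Each $\hat y_{j,z}$ is a combination of path vectors ending at $j$, with coefficients polynomial in $\tau$. At $\tau=0$, a positive multiple of each such path vector occurs among the $\hat y_{j,z}$. We can therefore fix a small $\tau>0$ such that

$$\operatorname{span}\{\hat y_{j,z}:z\in Z\}=W_{F(j)}\quad\text{for every }j.\qquad(5)$$

Every legal move between extended nodes now has positive probability.

Moreover, $\tau y_j/|Z|\le\hat y_{j,z}\le y_j$, so the vectors in Eqn 5 all have the same support. Every vector of $W_{F(j)}$ vanishes outside that support. Thus a sufficiently small perturbation of $\hat y_{j,z}$ within $W_{F(j)}$ remains nonnegative.

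*Step 4: move the beliefs and repair the routing.* Write $u$ for an extended node, $\beta_u=\hat y_u/|\hat y_u|$ for its belief, and $\hat\pi$ for the routing probabilities. A *rule* $\sigma$ for $u$ assigns a legal successor $\sigma(o)$ to each live observation. For vectors $\beta'_u\in W_{F(u)}$, consider the following linear system in unknowns $f(u,\sigma)$:

$$\sum_\sigma f(u',\sigma)\,\beta'_{u'}=\sum_{u,\sigma}f(u,\sigma)\sum_{o:\,\sigma(o)=u'}\beta'_uM_{a_u,o}\quad\text{for all }u'.\qquad(6)$$

By Eqn 4, the equation for $u'$ takes place in $W_{F(u')}$. At $\beta'=\beta$, stationarity gives the strictly positive solution

$$f_0(u,\sigma)=|\hat y_u|\prod_o\hat\pi(\sigma(o)\mid u,o).$$

We show that the rank of the system is constant near $\beta$. A linear dependence among its equations is a family of linear functionals $\phi_u$ on $W_{F(u)}$ such that

$$\phi_u(\beta'_u)=\sum_o\phi_{\sigma(o)}(\beta'_uM_{a_u,o})\quad\text{for all }u,\sigma.\qquad(7)$$

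Take a dependence at $\beta'=\beta$, and two extended nodes $u',u''$ of the same type $F'$. For an edge $F\xrightarrow{a,o}F'$, choose an original node $i$ with type $F$ and action $a$. Compare two rules for $(i,z)$ that differ only in sending $o$ to $u'$ or to $u''$. Eqn 7 gives

$$(\phi_{u'}-\phi_{u''})(\beta_{i,z}M_{a,o})=0\quad\text{for all }z.$$

By Eqns 5 and 4, $\phi_{u'}=\phi_{u''}$. So the functionals depend only on types.

Now fix $i$ and $\sigma$; the rules for $(i,z)$ are the same for all $z$. Eqn 7 says that the linear identity

$$\phi_{F(i)}(y)=\sum_o\phi_{F(\sigma(o))}(yM_{a_i,o})$$

holds at every $y=\beta_{i,z}$. By Eqn 5 it holds throughout $W_{F(i)}$. Hence every dependence at $\beta$ is a dependence at every $\beta'$, and the rank at $\beta'$ is at most the rank at $\beta$. Rank is lower semicontinuous, so it is constant near $\beta$.

On matrices of constant rank, the orthogonal projection onto the kernel is continuous. For $\beta'$ close to $\beta$, Eqn 6 therefore has a strictly positive solution $f$ close to $f_0$. By Steps 2 and 3, we can choose such a $\beta'$ with every $\beta'_u\in G$. Scale $f$ to have sum 1, and put

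$$y'_u=\sum_\sigma f(u,\sigma)\beta'_u,\qquad\pi'(u'\mid u,o)=\frac{\sum_{\sigma:\,\sigma(o)=u'}f(u,\sigma)}{\sum_\sigma f(u,\sigma)}.$$

Eqn 6 says that $Y'$ is stationary under $\pi'$, which makes only legal moves. The cycle of $Y'$ is on $G$. For a small enough perturbation, each of its ensembles is within $\delta$ of the corresponding one for $\hat Y$. This adds at most $\delta$ to the distance from $x$ and removes at most $\delta$ from the gain. ∎

### 3.3 The error bound

It remains to combine the blocks and account for the opening.

**Lemma 4** *For every belief $b$ and every $\delta>0$, some cycle on $G$ is $\delta$-accessible from $b$ and has gain at least $v(b)-\delta$.*

**Proof:** Assume $\delta\le1$ and put $\delta'=\delta/5$. By Fact 1, there is a clocked deterministic controller with gain at least $v(b)-\delta'$. Run it for $2t$ steps, using the entire history $h$ as the label. This gives an ensemble $(x_h)$.

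A history determines the current node $i$ and the set of moves made in the last $t$ steps. Let $x'_h$ be the part of $x_h$ on those states $s$ for which $(i,s)$ lies in a recurrent class using exactly that set of moves. Thus $x'_h$ belongs to a single block.

As $t\to\infty$, with probability tending to 1, the chain enters a recurrent class within $t$ steps and makes all of that class's moves in the next $t$. For large $t$, the discarded mass is therefore at most $\delta'$. The retained mass, weighted by the gains of its classes, then totals at least $v(b)-2\delta'$.

Apply Lemma 3 with $\delta'$ to each nonzero $x'_h/|x'_h|$. By continuing around the resulting cycles, we may use the same number of steps for all $h$. Place the cycles side by side on disjoint labels, with weights proportional to $|x'_h|$. They form one cycle on $G$, whose length is a common multiple of theirs and whose gain is at least $v(b)-5\delta'$. The distance to it is at most $3\delta'$, plus $\delta'$ for the discarded mass and $\delta'$ for normalizing the weights. ∎

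**Theorem 1** *For every rational POMDP there is an integer $q\ge1$, depending only on $T$ and $\Omega$, with the following property. Let $q\mid m_1\mid m_2\mid\cdots$ and $m_k\to\infty$. For every $\eta>0$ there is a $k$ such that every finite belief set $B\supseteq G_{m_k}$ has $E(B)\le\eta$.*

**Proof:** Assume $\eta\le1$, put $\delta=\eta/7$, and fix a finite $\delta$-net of $\Delta$ in the $L_1$ norm. For each point $b$ of the net, take the cycle from Lemma 4. Let $p$ be its length and $g$ its gain. Let $t$ steps lead from $b$ to an ensemble $Y$ with $\|Y-X^0\|\le\delta$.

By Fact 1 there is a constant $N_b\ge0$ such that, for every $j$, no policy earns more than $(v(b)+\delta)j+N_b$ in expectation in its first $j$ steps from $b$. Summation by parts gives, for all $n$ and $\gamma$,

$$V_n^*(b)\le(v(b)+\delta)L_n+N_b.\qquad(8)$$

Let $N$ be the largest value of $t+p+N_b$ over the net, and put $t_1=\lceil N/\delta^2\rceil$. Choose $k$ so that all these cycles are on $G_{m_k}$ and $t_1|S|/m_k\le\delta$. None of these choices depends on $\gamma$, $n$ or the run.

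Consider any run on $B\supseteq G_{m_k}$. At a net point $b$, and for $n\ge t$,

$$\begin{aligned}
V_n(b)&\ge H^tV_{n-t}(b)-\delta D_n&&\text{Lemma 1}\\
&\ge\gamma^tV_{n-t}(Y)-\delta D_n&&\text{Lemma 2, }t\text{ steps}\\
&\ge\gamma^tV_{n-t}(X^0)-2\delta D_n&&\|Y-X^0\|\le\delta\\
&\ge g\gamma^tL_{n-t}-p-2\delta D_n&&\text{Lemma 2, the cycle}\\
&\ge gL_n-t-p-2\delta D_n&&\gamma^tL_{n-t}\ge L_n-t.
\end{aligned}$$

The final bound also holds for $n<t$, where it is negative. Combining it with Eqn 8 gives $V_n^*(b)-V_n(b)\le4\delta D_n+N$ on the net. Both functions are $D_n$-Lipschitz, so on all of $\Delta$,

$$V_n^*-V_n\le6\delta D_n+N.$$

If $L_n\ge N/\delta$, this is at most $\eta D_n$.

Otherwise, put $j=\min(n,t_1)$. Lemma 1 and $V_{n-j}\ge0$ give $V_n\ge V_j^*-\delta D_n$. Also $V_n^*\le V_j^*+\gamma^jL_{n-j}$. The last term vanishes if $j=n$. If $j=t_1<n$, then $\gamma^j\le L_n/t_1\le\delta$, so that term is at most $\delta L_n$. In both cases $V_n^*-V_n\le2\delta D_n$. ∎

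In particular, take $\gamma=1$ and $V_0=\{0\}$ on such a set $B$. By Eqn 3, every limit point of $V_n(b)/n$ lies in $[v(b)-\eta,\,v(b)]$, for every belief $b$. This holds whether or not the run converges, and whether or not $v$ is constant.

## 4 Which belief sets work

### 4.1 Sets chosen without knowing the model

The divisibility condition in Theorem 1 cannot be dropped. A single missing belief can cost half of the range of values, however close its neighbors are.

**Theorem 2** *Fix $S$ with $|S|\ge2$, and finite nonempty belief sets $B_1,B_2,\dots$. Then $E(B_k)\to0$ for every rational POMDP on $S$ if and only if each rational belief belongs to $B_k$ for all large $k$.*

**Proof:** If the condition holds, then $B_k$ eventually contains any given regular grid, and Theorem 1 applies.

Conversely, suppose that a rational belief $x$ is missing from infinitely many $B_k$. Build a POMDP with one observation. The action *reset* pays 1 and draws the next state from $x$. For each $s$, the action $\mathit{bet}_s$ leaves the state unchanged and pays

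$$R(s',\mathit{bet}_s)=\tfrac12\big(1+\mathbf 1[s'=s]-x(s)\big).$$

At a belief $b$, the best bet pays $(1+d(b))/2$, where $d(b)=\max_s(b(s)-x(s))$. This $d(b)$ is positive unless $b=x$.

Let $B$ omit $x$. Choose $\gamma<1$ so that $L=1/(1-\gamma)$ satisfies $Ld(b)>1$ for all $b\in B$. Start from the vectors $LR_{\mathit{bet}_s}$, which are the values of repeating one bet forever. We claim that, for all $n$, every vector of $V_n$ has value $L/2$ at $x$, and $V_n(b)=L(1+d(b))/2$ on $B$.

This holds at $n=0$. If it holds at $n$, the best backed-up bet at $b\in B$ is worth $L(1+d(b))/2$. Resetting is worth $1+\gamma L/2=(L+1)/2$, which is strictly less. So only bets are selected, and their vectors are worth $1/2+\gamma L/2=L/2$ at $x$. This proves the claim.

Resetting forever earns $V^*(x)=L$. Hence $E(B)\ge1/2$. ∎

For example, $x=(1/3,2/3)$ defeats every grid $G_{2^k}$. The construction also works for irrational $x$, so the rationality assumption in Theorem 1 cannot be removed. These conclusions use the freedom to choose $V_0$ in Eqn 2. The next one does not.

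### 4.2 Reachable and random beliefs

Pineau *et al.* [2003] compare four expansion rules. Three add reachable beliefs, and the fourth samples the simplex uniformly. One small model defeats all four.

**Theorem 3** *There is a rational POMDP with three states, two actions, one observation and $v(b_0)=1$ that has the following property. Let $B$ consist of finitely many beliefs, each reachable from $b_0$ or in the interior of $\Delta$. Then the runs on $B$ from $V_0=\{0\}$ are bounded uniformly in $n$ and $\gamma$. In particular, $E(B)=1$.*

**Proof:** The states are *danger*, *safe* and *lost*. The process starts in *danger*, and the other two states are absorbing. In *danger*, either action leaves the state unchanged with probability $1/2$. Otherwise *wait* leads to *safe* and *work* leads to *lost*. Working in *safe* pays 1, and all other rewards are zero.

Waiting $t$ times and then working has gain $1-2^{-t}$, so $v(b_0)=1$. Every belief reached after $t$ steps gives *danger* probability $2^{-t}$. Hence there is a $\kappa>0$ with $b(\mathit{danger})\ge\kappa$ for all $b\in B$.

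All vectors in the run vanish at *lost*. For a fixed continuation vector $\alpha$, the advantage at $b$ of waiting over working is

$$\tfrac12\gamma\,\alpha(\mathit{safe})\,b(\mathit{danger})-b(\mathit{safe}).$$

So working with continuation $\alpha$ can be maximal only if $\gamma\alpha(\mathit{safe})\le2/\kappa$. The *safe* entry of the resulting vector is then at most $1+2/\kappa$. Every other backed-up entry is at most the largest previous entry. By induction, all entries stay at most $1+2/\kappa$.

Taking $\gamma=1$ and $n\to\infty$ gives $E(B)=1$. ∎

The steady state of a good policy here is the corner *safe*, which the belief approaches but never reaches. Every regular grid contains that corner.

## 5 Additional results

Both results in this section use the following theorem, together with the decidability of first-order statements over the real field [Tarski, 1951].

**Fact 2** [Madani *et al.*, 2003] *Fix a rational $\xi\in(0,1/2)$. Suppose a rational probabilistic automaton is promised either to accept some word with probability above $1-\xi$, or to accept no word with probability above $\xi$. No algorithm decides which case holds.*

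Regard the automaton as a POMDP with one observation, whose actions are the letters and whose rewards are zero. Add an action that sends accepting states to an absorbing state with reward 1, and the other states to an absorbing state with reward 0. In the *high* case, $(1-\gamma)V^*(b_0)>1-\xi$ for $\gamma$ near 1. In the *low* case, $(1-\gamma)V^*(b_0)\le\xi$ for all $\gamma<1$.

### 5.1 Comparison with interpolation

Convex interpolation stores only values, on a finite grid $B$ that contains the corners of $\Delta$. It writes each successor as $bM_{a,o}=\sum_{b'\in B}\omega(b,a,o,b')\,b'$ with $\omega\ge0$, and solves

$$U(b)=\max_a\Big[b\cdot R_a+\gamma\sum_{o,b'}\omega(b,a,o,b')\,U(b')\Big].$$

Its estimate at $b_0$ comes from writing $b_0$ as a convex combination of grid points. By convexity, the estimate is at least $V^*(b_0)$ [Lovejoy, 1991].

**Theorem 4** *For every rational $\xi\in(0,1/2)$, there is a rational POMDP with $(1-\gamma)V^*(b_0)\le\xi$ for all $\gamma<1$ that has the following property. For every finite grid there is a $\gamma<1$ at which every convex interpolation estimate exceeds $(1-\xi)/(1-\gamma)$.*

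**Proof:** Call a grid a *certificate* if, for every $\gamma<1$, some choice of weights gives an estimate of at most $(1-\xi)/(1-\gamma)$. High instances have no certificate. The existence of a certificate with a given number of points is a first-order statement over the reals, so it is decidable.

If every low instance had a certificate, we could search in parallel for a certificate and for a word accepted with probability above $1-\xi$. Exactly one search would succeed, contradicting Fact 2. So some low instance has no certificate. ∎

On this POMDP, interpolation can be wrong by almost the whole range on every grid, while Theorem 1 applies to PBVI.

### 5.2 The rate of convergence

Theorem 1 is compatible with Fact 2 because it does not say when to stop refining. The next result uses our convention that runs may average tied vectors.

**Theorem 5** *No algorithm takes a rational POMDP with rational rewards and always returns an integer $N$ such that some set of at most $N$ beliefs has $E(B)\le1/4$.*

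**Proof:** For every $B$ and $\gamma<1$ there is a constant run. To see this, map a family $V=(\alpha_b)_{b\in B}$ with entries in $[0,1/(1-\gamma)]$ to the set of its possible successors in a run. This correspondence has a closed graph and nonempty convex values, so Kakutani's fixed-point theorem applies. By Eqn 3 and the upper bound preceding it, every constant run satisfies

$$V^*-E(B)/(1-\gamma)\le V\le V^*.$$

Take $\xi=1/4$ in Fact 2, and suppose that $N$ could be computed. Decide whether there are a set of at most $N$ beliefs, a $\gamma<1$ and a constant run with $(1-\gamma)V(b_0)>1/2$. This first-order statement is true for high instances and false for low ones, a contradiction. ∎

## 6 Related work

Later analyses of point-based planning refine the original bound through discounted reachability [Smith and Simmons, 2005] or covering numbers [Hsu *et al.*, 2007]. These bounds are quantitative, but the resolution they require for a fixed relative error becomes finer as $\gamma\to1$. Theorem 1 gives up the rate and removes this dependence.

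For average rewards, Yu and Bertsekas [2004] point out that refining a grid need not commute with the limit $\gamma\to1$. They prove convergence of interpolation schemes when the optimal gain is constant and the optimality equation has a continuous solution. Demirci *et al.* [2023] obtain approximations under a contraction condition on the filter. Asadi *et al.* [2026] give an exponential-time approximation algorithm for revealing POMDPs, in which each step discloses the state with positive probability. To our knowledge, Theorem 1 is the first convergence theorem for dynamic programming on belief grids that covers the long-run value of all rational POMDPs.

The closest earlier work is that of Chatterjee *et al.* [2022], whose finite-memory theorem is the essential input in Fact 1. It shows that the long-run value can be approached by enumerating controllers. A preliminary version of their paper also suggests that a suitably chosen discretization should converge. Theorem 1 confirms this for rational models, using an existing algorithm and a sequence of grids that does not depend on the rewards. Our types adapt their *super-supports*.

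Improving a controller by backups at its node beliefs is also a known idea [Pajarinen and Peltonen, 2011], and Lemma 2 is in that spirit. The main new step is Lemma 3, which moves those beliefs onto a prescribed grid while preserving exact stationarity. Section 5 uses the standard argument that an undecidable problem cannot have effective certificates on both sides.

## 7 Conclusion

For a fixed rational POMDP and a fixed relative accuracy, the belief set of PBVI need not grow with the horizon. A regular grid of suitable resolution serves every horizon and discount factor. Density alone does not give this guarantee, and neither does reachability. Our proof obtains it from belief points that lie exactly in the subspaces occupied by steady-state beliefs.

The result does not make long-run planning efficient: regular grids are large, and the required resolution is not bounded effectively. Two questions remain open. Does every sufficiently fine regular grid work if PBVI starts from zero, whatever the divisors of its resolution? And can a practical expansion rule find the relevant subspaces without filling the simplex?
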